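\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Renormalized Hamiltonians for Controlled Stochastic Volterra\\ Integral Equations with Vanishing Hurst Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
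\maketitle

\begin{abstract}
We determine the limit, as $H\to0$, of optimal control problems for stochastic Volterra integral equations whose memory enters through the diffusion kernel $\sqrt{2H}(t-s)^{H-1/2}$. The diffusion is controlled and may be degenerate. The control domain is compact and need not be convex. The data are assumed to be deterministic, autonomous, bounded and Lipschitz, and the coefficient multiplying the kernel has Lipschitz constant less than one. We prove that the optimal value converges to the solution of a finite-dimensional Hamilton--Jacobi--Bellman equation. The memory survives as a renormalization: the limit Hamiltonian is obtained from the classical one by running the flow $\partial_\tau\cH=D_\G\cH:D^2_x\cH$ for one unit of time, and the terminal cost is changed by a companion flow. The flow is shown to be well-posed in the viscosity sense. The main step identifies, with a rate, all the occupation measures that controls can produce in the limit.
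\end{abstract}

\noindent{\bf Keywords.} Stochastic Volterra integral equations, controlled diffusion, non-convex control domain, rough kernel, effective Hamiltonian, viscosity solution.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20, 60H20, 49L25, 60G22.

\section{Introduction}

Let us first describe the problem. Fix $T>0$, a compact metric space $U$, and a $d$-dimensional standard Brownian motion $W(\cdot)$ with augmented natural filtration $\mathbb F$. The state equation is the $\R^n$-valued forward stochastic Volterra integral equation (FSVIE)
\begin{equation}\label{state}
X(t)=x_0+\int_0^tb(X(s),u(s))ds+\int_0^t\big[\si_0(X(s),u(s))+k(t-s)\si(X(s),u(s))\big]dW(s),
\end{equation}
where $k$ is a scalar kernel. The cost functional is
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[h(X(T))+\int_0^Tg(X(t),u(t))dt\Big].
\end{equation}
Let $\mathscr U_{ad}$ be the set of $U$-valued $\mathbb F$-progressively measurable processes.

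\medskip
\noindent{\bf Problem (C).} Determine the optimal value $V^k(x_0)=\inf_{u(\cdot)\in\mathscr U_{ad}}J(u(\cdot))$.

\medskip
Our main example is the fractional kernel
\begin{equation}\label{frac}
k(t)=\sqrt{2H}\,t^{H-1/2},\qquad 0<H<\tfrac12,
\end{equation}
which is normalized so that $\int_0^tk^2=t^{2H}$. We are interested in the limit $H\to0$.

For stochastic differential equations with a controlled diffusion and a non-convex control domain, Peng \cite{Peng90} showed that the Hamiltonian in the maximum principle needs a second order correction. For FSVIEs, Yong \cite{Yong08} treated convex control domains. Wang--Yong \cite{WY} found the correction for general domains and regular kernels; it is given by four coupled backward equations, with up to three time variables. Hamaguchi \cite{Ham} obtained a maximum principle for a class of singular kernels, which for \eqref{frac} corresponds to $H>1/3$. These conditions are necessary, and they do not give the optimal value.

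Dynamic programming gives the value, but on an infinite-dimensional state space. We refer to Possama\"i--Talbi \cite{PT} for regular kernels, and to Abi Jaber--Miller--Pham \cite{AMP} and Hamaguchi--Wang \cite{HW} for linear-quadratic problems. For singular kernels and an uncontrolled diffusion, see Bolli--de Feo \cite{BdF} and, by a method based on backward equations, Fontana \cite{Fon}. For nonlinear problems with a rough kernel and a controlled diffusion, we know of no finite-dimensional description of the value.

Small values of $H$ are the relevant ones in volatility modeling, where $H$ is estimated to be of order $0.1$ (\cite{GJR}). The limit $H\to0$ has therefore been studied for uncontrolled Gaussian and log-normal models; see \cite{NR,BHP,FFGS}. To the best of our knowledge, it has not been studied for control problems.

In this paper we show that Problem (C) becomes finite-dimensional in this limit. Write $a=\si\si^\top$ and $A:B=\tr(A^\top B)$. For a function $f(x,u)$, let $\cH^f(\tau,x,\G)$, where $\G$ is a symmetric matrix, solve the \emph{renormalization equation}
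\begin{equation}\label{RG}
\partial_\tau\cH=D_\G\cH:D_x^2\cH,\qquad
\cH(0,x,\G)=\min_{u\in U}\Big[f(x,u)+\frac12\G:a(x,u)\Big].
\end{equation}
Define
\begin{equation}\label{eff}
\mathbb H(x,p,P)=\cH^{f_{p,P}}(1,x,0),\qquad f_{p,P}=g+p^\top b+\tfrac12P:\si_0\si_0^\top,
\end{equation}
and, with $\cH^0$ corresponding to $f=0$, consider
\begin{align}
&\partial_\tau\hat h=\cH^0(\tau,x,D_x^2\hat h),&&\hat h(0,\cdot)=h,\label{layer}\\
&\partial_tV+\mathbb H(x,D_xV,D_x^2V)=0,&&V(T,\cdot)=\hat h(1,\cdot).\label{HJB}
\end{align}
Suppose that the data are bounded and Lipschitz, and that the Lipschitz constant of $\si$ in $x$ is less than one. Our main result, Theorem \ref{main}, states that these equations have unique viscosity solutions in natural classes, and that
$$\lim_{H\to0}V^k(x_0)=V(0,x_0).$$
No convexity, ellipticity or differentiability is assumed. The same limit is obtained for all the families of kernels in (H2) below.

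The main idea is the following. As $H\to0$, each dyadic range of lags carries a vanishing part of the energy $\int k^2$. Reveal the noise from the remote past up to a typical time $t$, and use the energy as a clock. Then $X(t)$ appears as the endpoint of a martingale $\Xi$. The variance received by $\Xi$ at a given lag is an average of $a(X,u)$ over many instants, and each of these instants is as typical as $t$. This forces
\begin{equation}\label{heur}
d\langle\Xi\rangle(q)=\E\big[a(\Xi(1),u)\,\big|\,\cG_q\big]dq,
\end{equation}
where $\cG_q$ is the information revealed so far. Thus the controller cannot choose the variance freely from scale to scale: the variance rate must be a martingale. We prove that this is the only constraint, by realizing every solution of \eqref{heur} with a control built on a tree of time intervals. Equation \eqref{RG} is the dynamic programming equation for \eqref{heur}. Its variable $\G$ is the price of variance, and it plays the part of the second order adjoint process in \cite{Peng90,WY}.

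The closest earlier work concerns equations without control. For a single action, \eqref{heur} is the forward-backward equation found by Dunlap--Gu \cite{DG} for the two-dimensional nonlinear stochastic heat equation. In that case \eqref{RG} is linear in $\G$ and contains the equation for their decoupling function; see also Dunlap--Graham \cite{DGr} for systems. The logarithmic clock and the critical coupling constant appear earlier, for linear models, in Caravenna--Sun--Zygouras \cite{CSZ}. With control, \eqref{heur} has many solutions, and the controls may oscillate on every scale. What is new here is the realization of all these solutions, the nonlinear flow \eqref{RG} with its comparison principle, and the terminal layer \eqref{layer}. The use of occupation measures and effective Hamiltonians follows the theory of two-scale problems \cite{AB,BG}, where the fast dynamics is described by invariant measures.

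Section 2 contains the assumptions and two elementary tools. Section 3 describes the limit of the occupation measures; the proof of its key proposition is postponed to Section 7. The renormalization equation is derived in Section 4, and its well-posedness is proved in Section 5. Section 6 gives the convergence of the values, an optimality criterion and an example. Section 8 discusses the restrictions.

\section{Preliminaries}

We write $\Sym^n$ for the symmetric $(n\times n)$ matrices and $\Sym^n_+$ for the nonnegative ones. Further, $|\cdot|$ is the Euclidean or Frobenius norm, $v^{\otimes2}=vv^\top$, and $\|\xi\|=(\E|\xi|^2)^{1/2}$. The letter $K$ denotes constants that do not depend on $\e$, on the initial state, or on the control.

\medskip
\noindent{\bf(H1)} The maps $b:\R^n\times U\to\R^n$, $\si_0,\si:\R^n\times U\to\R^{n\times d}$, $g:\R^n\times U\to\R$ and $h:\R^n\to\R$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. For some $L<1$,
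$$|\si(x,u)-\si(y,u)|\le L|x-y|,\qquad x,y\in\R^n,\ u\in U.$$

\noindent{\bf(H2)} The kernels $k_\e\in C^1((0,T])\cap L^2(0,T)$ are positive, and for some constant $C_0$,
$$tk_\e(t)^2\le\e,\qquad 0\le-tk_\e'(t)\le C_0k_\e(t),\qquad\lim_{\e\to0}\int_0^Tk_\e(t)^2dt=1.$$

The kernel \eqref{frac} satisfies (H2) with $\e=2H\max(1,T)$. So does the shifted kernel $\sqrt\e\,(t+e^{-1/\e})^{-1/2}$. Under (H1), for a square integrable kernel, \eqref{state} has a unique solution by the usual contraction argument. Throughout the paper we fix $\tau_1>1$ such that
$$L^2\tau_1<1.$$

Let $\sK_\e$ be the set of $k\in C^1((0,1])$ satisfying
\begin{equation}\label{class}
tk(t)^2+t^3k'(t)^2\le\e
\end{equation}
whose \emph{energy} $\int_0^1k^2$ is at most $\tau_1$. Condition \eqref{class} is invariant under Brownian scaling. In particular, under (H2), $\sqrt\ell\,k_\e(\ell\,\cdot)\in\sK_{(1+C_0^2)\e}$ for all $\ell\le T$ when $\e$ is small. If \eqref{class} holds on $(0,\ell]$ and $0<\alpha\le\beta\le\ell$, then
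\begin{equation}\label{kest}
\int_\alpha^\beta k(t)^2dt\le\e\log\frac\beta\alpha,\qquad
\int_0^{\ell-\beta}|k(\alpha+y)-k(\beta+y)|^2dy\le K\e\Big(1+\log\frac\beta\alpha\Big).
\end{equation}
To see the second bound, apply the first one for $y\le\beta$. For $y>\beta$ the integrand is at most $\e\beta^2y^{-3}$.

The next lemma replaces a martingale increment by an exactly Gaussian one.

\begin{lemma}\label{gauss}
Let $M$ be a continuous $\R^n$-valued martingale on a compact interval (possibly a point), starting from $0$, with terminal value $\xi$ and terminal bracket $Q$. Let $R\in\Sym^n_+$ be measurable with respect to the initial $\si$-field, and suppose $\tr Q,\tr R\le\beta$. Let $N$ be a standard normal vector independent of the filtration, and let $\eta>0$. Then there is a standard normal vector $\gamma$, which is a function of $(M,\langle M\rangle,R,N)$ and is independent of the initial $\si$-field, such that
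$$\E|\xi-R^{1/2}\gamma|^2\le K\big(\eta+\beta\eta^{-2}\E|Q-R|^2\big).$$
Here $K$ depends only on $n$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the first time at which $\langle M\rangle-R$ has an eigenvalue at least $\eta$, or the terminal time if there is none. Put
$$\xi'=M(\zeta)+\big(R+\eta I-\langle M\rangle(\zeta)\big)^{1/2}N.$$
The process $\exp(iv^\top M+\frac12v^\top\langle M\rangle v)$ is a bounded martingale for every $v$. Hence, given the initial $\si$-field, $\xi'$ is centered normal with covariance $R+\eta I$. On $\{|Q-R|<\eta\}$ the time $\zeta$ is the terminal time. Therefore
$$\E|\xi-\xi'|^2=\E\tr\big(Q-\langle M\rangle(\zeta)\big)+\E\tr\big(R+\eta I-\langle M\rangle(\zeta)\big)\le K\eta+2\beta\,\mathbb P(|Q-R|\ge\eta).$$
Take $\gamma=(R+\eta I)^{-1/2}\xi'$. Since $\E|\xi'-R^{1/2}\gamma|^2\le n\eta$, Chebyshev's inequality completes the proof.
\end{proof}

\section{Limit of the Occupation Measures}

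In this section we study the rough part of the state equation alone:
\begin{equation}\label{cell}
X(t)=x+\int_0^tk(t-s)\si(X(s),u(s))dW(s),\qquad t\in[0,1].
\end{equation}
Let $\bt$ be uniform on $[0,1)$ and independent of everything else. The \emph{occupation measure} of a control is the law of $(X(\bt),u(\bt))$. We first introduce the limit objects.

\begin{definition}\label{def}
A \emph{scale pair} of length $\tau\ge0$ from $x$ consists of a continuous martingale $\Xi(q)$, $q\in[0,\tau]$, in a filtration $\{\cG_q\}$, and a bounded random matrix $S$, such that
$$\Xi(0)=x,\qquad\langle\Xi\rangle(q)=\int_0^q\E[SS^\top|\cG_r]dr.$$
A \emph{scale solution} is a pair $(\Xi,u)$, with $u$ a $U$-valued random variable, such that $(\Xi,\si(\Xi(\tau),u))$ is a scale pair. The set of all laws of $(\Xi(\tau),u)$, for scale solutions of length $\tau$ from $x$, is denoted by $\sM(\tau,x)$.
\end{definition}

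For a continuous, adapted, square integrable $\Xi$ starting from $x$, being a scale pair with $S$ is equivalent to
\begin{equation}\label{linear}
\E[\Xi(\tau)-\Xi(q)\,|\,\cG_q]=0,\qquad
\E\big[(\Xi(\tau)-\Xi(q))^{\otimes2}-(\tau-q)SS^\top\,\big|\,\cG_q\big]=0,\qquad q\in[0,\tau].
\end{equation}
Indeed, let $\rho(q)=\E[SS^\top|\cG_q]$. The second identity says that $\langle\Xi\rangle(q)+(\tau-q)\rho(q)$ is a martingale. The process $\int_0^q\rho+(\tau-q)\rho(q)$ is always a martingale, and the difference of the two is continuous and of finite variation.

By \eqref{linear}, one may always take $\{\cG_q\}$ to be the natural filtration of $\Xi$. For scale solutions, \eqref{linear} then amounts to countably many linear constraints on the law of $(\Xi,u)$, with continuous test functionals. The brackets are uniformly Lipschitz, which gives tightness and bounds on all moments. Hence the laws of scale solutions of length $\tau$ from $x$ form a convex compact set, with a closed graph in $x$. Moreover, given $\cG_\delta$, the conditional law of $(\Xi(\delta+\cdot),u)$ is almost surely that of a scale solution of length $\tau-\delta$ from $\Xi(\delta)$.

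An approximate solution can be corrected without changing the action.

\begin{lemma}\label{correct}
Let {\rm(H1)} hold and $\tau\le\tau_1$. Let $(\Xi,S)$ be a scale pair of length $\tau$ from $x$, let $u$ be a $U$-valued random variable on the same space, and let $x'\in\R^n$. On an extension of the space there is a scale solution $(\Xi',u)$ of length $\tau$ from $x'$ such that
$$\|\Xi'(\tau)-\Xi(\tau)\|\le\frac{|x-x'|+\sqrt\tau\,\|S-\si(\Xi(\tau),u)\|}{1-L\sqrt\tau}.$$
\end{lemma}

\begin{proof}
Adjoin independent $n$-dimensional Brownian motions $B^1,B^2,\dots$. Put $S^1=\si(\Xi(\tau),u)$. Let $\rho,\chi,\rho^1$ be the conditional expectations, given $\cG_q$, of $SS^\top$, $S^1S^\top$ and $S^1(S^1)^\top$. They are the blocks of a nonnegative matrix. Thus $\chi\rho^\dagger\rho=\chi$ and $\rho^1\ge\chi\rho^\dagger\chi^\top$, where $\dagger$ denotes the pseudo-inverse. Define
$$d\Xi^1=\chi\rho^\dagger d\Xi+(\rho^1-\chi\rho^\dagger\chi^\top)^{1/2}dB^1,\qquad\Xi^1(0)=x'.$$
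Then $d\langle\Xi^1\rangle=\rho^1dq$ and $d\langle\Xi^1,\Xi\rangle=\chi\,dq$. So $(\Xi^1,S^1)$ is a scale pair, and
$$\|\Xi^1(\tau)-\Xi(\tau)\|^2=|x-x'|^2+\tau\|S^1-S\|^2.$$
Repeat the construction with $S^{j+1}=\si(\Xi^j(\tau),u)$ and $B^{j+1}$, always starting from $x'$. The successive differences of the terminal values decrease by the factor $L\sqrt\tau<1$. The martingales converge in $L^2$, their brackets converge in $L^1$, and the limit is the required solution.
\end{proof}

For probability measures $\mu,\mu'$ on $\R^n\times U$, let ${\bf d}(\mu,\mu')$ be the infimum of $\|\xi-\xi'\|$ over all triples $(\xi,\xi',u)$ with $(\xi,u)\sim\mu$ and $(\xi',u)\sim\mu'$. Note that the action is the same in both pairs.

\begin{proposition}\label{Mlip}
Let {\rm(H1)} hold and $\tau,\tau'\le\tau_1$. The set $\sM(\tau,x)$ is non-empty, convex and weakly compact. For each $\mu\in\sM(\tau,x)$ and each $x'$, there is $\mu'\in\sM(\tau',x')$ with
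$${\bf d}(\mu,\mu')\le K\big(|x-x'|+|\sqrt\tau-\sqrt{\tau'}|\big).$$
\end{proposition}

\begin{proof}
Convexity and compactness were noted above. Lemma \ref{correct}, applied to the pair $\Xi\equiv x$, $S=0$, shows non-emptiness and settles the case $\tau=0$. The case $\tau'=0$ is clear. Otherwise, let $(\Xi,u)$ represent $\mu$. The process $x+\sqrt{\tau'/\tau}\,(\Xi(q\tau/\tau')-x)$ forms a scale pair of length $\tau'$ with $\si(\Xi(\tau),u)$. Its terminal value is within $K|\sqrt\tau-\sqrt{\tau'}|$ of $\Xi(\tau)$ in $L^2$. Apply Lemma \ref{correct} to this pair.
\end{proof}

The link between Volterra integrals and scale pairs does not involve the coefficient $\si$. It is proved in Section 7, using only Section 2 and \eqref{linear}.

\begin{proposition}\label{transfer}
Let $\e\in(0,1]$, let $k\in\sK_\e$ have energy $\tau$, and let $M>0$. For a matrix-valued process $S(\cdot)$, put $X^S(t)=x+\int_0^tk(t-s)S(s)dW(s)$. The following hold with $K$ depending only on $n,d,M,\tau_1$.

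{\rm(i)} Let $|S(\cdot)|\le M$, with $S(\cdot)$ progressively measurable in a filtration for which $W$ is a Brownian motion. On an extension of the space there is a scale pair $(\Xi,S(\bt))$ of length $\tau$ from $x$ such that $\|X^S(\bt)-\Xi(\tau)\|\le K\e^{1/9}$.

{\rm(ii)} Let $(\Xi,S)$ be a scale pair of length $\tau$ from $x$ with $|S|\le M$, and let $u$ be a $U$-valued random variable on the same space. There is a piecewise constant process $(\xi(\cdot),S(\cdot),u(\cdot))$, adapted to $W$ and a random variable independent of $W$, such that $(\xi(t),S(t),u(t))$ has the law of $(\Xi(\tau),S,u)$ for every $t\in[0,1)$, and $\|X^S(\bt)-\xi(\bt)\|\le K\e^{1/9}$.
\end{proposition}

We call a control \emph{randomized} if it may also depend on a random variable independent of $W$. Here is the main result of this section.

\begin{theorem}\label{occupation}
Let {\rm(H1)} hold, $\e\in(0,1]$, and let $k\in\sK_\e$ have energy $\tau$. The occupation measure of every randomized control of \eqref{cell} is within ${\bf d}$-distance $K\e^{1/9}$ of an element of $\sM(\tau,x)$. Conversely, every element of $\sM(\tau,x)$ is within this distance of such an occupation measure. Consequently, if $f$ is bounded, continuous and $L_f$-Lipschitz in $x$, then
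\begin{equation}\label{cellvalue}
\Big|\inf_{u(\cdot)}\E\int_0^1f(X(t),u(t))dt-\min_{\mu\in\sM(\tau,x)}\int f\,d\mu\Big|\le KL_f\,\e^{1/9},
\end{equation}
where the infimum is over the controls adapted to $W$.
\end{theorem}

\begin{proof}
Given a control, apply Proposition \ref{transfer}(i) to $S(\cdot)=\si(X(\cdot),u(\cdot))$. Then
$$\|S(\bt)-\si(\Xi(\tau),u(\bt))\|\le L\|X(\bt)-\Xi(\tau)\|\le K\e^{1/9},$$
and Lemma \ref{correct} gives the first assertion.

Given a scale solution, apply Proposition \ref{transfer}(ii). We have $S(t)=\si(\xi(t),u(t))$. Let $X$ solve \eqref{cell} with the control $u(\cdot)$. By It\^o's isometry and Fubini's theorem,
$$\|X(\bt)-\xi(\bt)\|\le\|X(\bt)-X^S(\bt)\|+K\e^{1/9}\le L\sqrt\tau\,\|X(\bt)-\xi(\bt)\|+K\e^{1/9}.$$
This proves the converse. Finally, conditioning on the independent variable shows that randomization does not lower the infimum in \eqref{cellvalue}.
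\end{proof}

\section{Derivation of the Renormalization Equation}

Let $f:\R^n\times U\to\R$ be bounded, continuous, and Lipschitz in $x$ uniformly in $u$. Define
\begin{equation}\label{defH}
\cH^f(\tau,x,\G)=\min_{\mu\in\sM(\tau,x)}\int\Big(f+\frac12\G:a\Big)d\mu,\qquad(\tau,x,\G)\in[0,\tau_1)\times\R^n\times\Sym^n.
\end{equation}
Let $\mathscr C$ be the class of continuous functions $w$ on $[0,\tau_1)\times\R^n\times\Sym^n$ that are nondecreasing in $\G$ and for which $w/(1+|\G|)$ is bounded. By Proposition \ref{Mlip}, $\cH^f\in\mathscr C$. It is also concave and uniformly Lipschitz in $\G$.

A function $w\in\mathscr C$ is a \emph{viscosity subsolution} of the equation in \eqref{RG} if $\partial_\tau\varphi\le D_\G\varphi:D_x^2\varphi$ at each local maximum of $w-\varphi$ with $\tau>0$, for every smooth $\varphi$. Supersolutions are defined with minima and the reverse inequality. At such points $D_\G\varphi\ge0$ by monotonicity, so the equation is degenerate parabolic on $\mathscr C$.

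We need an existence result that requires no Lipschitz condition.

\begin{lemma}\label{weak}
Let $r:\R^n\to\Sym^n_+$ be bounded and continuous, and let $0<\delta\le\tau_1$. For each $x$ there is a scale pair $(\Xi,S)$ of length $\delta$ from $x$ with $SS^\top=r(\Xi(\delta))$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=\delta$, and let $k_j(t)=(jt)^{-1/2}\chi(j^{-1}\log(1/t))$. Then $k_j\in\sK_{K/j}$ has energy $\delta$ and vanishes near $0$. With an $n$-dimensional $W$, the equation
$$X_j(t)=x+\int_0^tk_j(t-s)\,r(X_j(s))^{1/2}dW(s)$$
can therefore be solved step by step. Proposition \ref{transfer}(i) gives scale pairs $(\Xi_j,r(X_j(\bt))^{1/2})$ with $\|\Xi_j(\delta)-X_j(\bt)\|\to0$. The laws of $\Xi_j$ are tight, so $\E|r(X_j(\bt))-r(\Xi_j(\delta))|\to0$. Along a subsequence, we pass to the limit in \eqref{linear}.
\end{proof}

\begin{theorem}\label{visc}
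Let {\rm(H1)} hold and let $f$ be as above. Then $\cH^f$ is a viscosity solution of \eqref{RG}.
\end{theorem}

\begin{proof}
Write $\cH=\cH^f$. The initial condition is clear. Let $\varphi$ touch $\cH$ at $(\tau,x,\G)$, with $\tau>0$. Since $\cH$ is bounded for bounded $\G$, we may assume that $\varphi$ has bounded derivatives, and that it stays on the same side of $\cH$ at all $(s,y,\G')$ with $y\in\R^n$ and $(s,\G')$ near $(\tau,\G)$. Derivatives of $\varphi$ without arguments are taken at $(\tau,x,\G)$.

\medskip
\emph{Step 1. The supersolution property.} Let $\varphi\le\cH$. Take a scale solution $(\Xi,u)$ that is optimal in \eqref{defH}, and put $\rho_0=\E\,a(\Xi(\tau),u)$. For $\G'$ near $\G$,
$$\varphi(\tau,x,\G')\le\cH(\tau,x,\G')\le\varphi(\tau,x,\G)+\tfrac12(\G'-\G):\rho_0.$$
Hence $D_\G\varphi=\rho_0/2$. Conditioning on $\cG_\delta$ gives
$$\varphi(\tau,x,\G)\ge\E\,\cH(\tau-\delta,\Xi(\delta),\G)\ge\E\,\varphi(\tau-\delta,\Xi(\delta),\G).$$
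The variable $\Xi(\delta)-x$ is centered, with covariance $\delta\rho_0$ and fourth moment $O(\delta^2)$. Taylor's formula yields $\partial_\tau\varphi\ge\frac12\rho_0:D_x^2\varphi$, as required.

\medskip
\emph{Step 2. A family of continuations with almost constant variance.} Let $\varphi\ge\cH$ and put $\rho_0=2D_\G\varphi$. By concavity, $\rho_0/2$ is a supergradient of $\cH(\tau,x,\cdot)$ at $\G$. For large $\lambda$, let $Z(s,y)\in\Sym^n$ be the unique maximizer of
$$Z\mapsto\cH(s,y,\G+Z)-\tfrac12\rho_0:Z-\lambda|Z|^2.$$
Then $Z$ is continuous, $|Z|\le K/\lambda$ and $Z(\tau,x)=0$. Put $r=\rho_0+4\lambda Z$. The matrix $r(s,y)/2$ is a supergradient of $\cH(s,y,\cdot)$ at $\G+Z(s,y)$.

Since $\sM(s,y)$ is convex and compact, these supergradients are exactly the matrices $\frac12\int a\,d\mu$ with $\mu$ optimal. So $r$ is bounded, continuous and nonnegative, and there is $\mu_{s,y}\in\sM(s,y)$ with $\int a\,d\mu_{s,y}=r(s,y)$ and
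\begin{equation}\label{cont}
\begin{aligned}
\int\Big(f+\frac12\G:a\Big)d\mu_{s,y}&=\cH(s,y,\G+Z)-\tfrac12\rho_0:Z-2\lambda|Z|^2\\
&\le\varphi(s,y,\G)+K|Z|\big(|s-\tau|+|y-x|+|Z|\big)-2\lambda|Z|^2\\
&\le\varphi(s,y,\G)+K\lambda^{-1}\big(|s-\tau|^2+|y-x|^2\big).
\end{aligned}
\end{equation}
Here $s$ is near $\tau$, and $K$ does not depend on $\lambda$. For fixed $s$, the laws of the scale solutions that are optimal at $\G+Z(s,y)$ and have $\E\,a=r(s,y)$ form a compact set with closed graph in $y$. We choose one of them measurably in $y$.

\medskip
\emph{Step 3. The subsolution property.} Let $s=\tau-\delta$. On $[0,\delta]$, take the process $\Xi$ given by Lemma \ref{weak} for $r(s,\cdot)$. After time $\delta$, continue with the solution chosen in Step 2 for $y=\Xi(\delta)$. Then $\E[a(\Xi(\tau),u)|\cG_\delta]=r(s,\Xi(\delta))$. Hence \eqref{linear} holds on all of $[0,\tau]$, and we have a scale solution from $x$. By \eqref{cont},
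$$\varphi(\tau,x,\G)=\cH(\tau,x,\G)\le\E\,\varphi(\tau-\delta,\Xi(\delta),\G)+K\delta/\lambda.$$
The covariance of $\Xi(\delta)$ is $\delta\,\E\,r(s,\Xi(\delta))=\delta(\rho_0+o(1))$ as $\delta\to0$. Thus $\partial_\tau\varphi\le\frac12\rho_0:D_x^2\varphi+K/\lambda$. Finally, let $\lambda\to\infty$.
\end{proof}

\section{Well-posedness of the Renormalization Equation}

The initial datum in \eqref{RG} is in general not uniformly continuous, because its Lipschitz constant in $x$ grows with $|\G|$. To deal with this, we compare two solutions at different values of $\G$, related by a matrix inequality, and we treat the size of the penalty as an additional variable. The condition $L^2\tau_1<1$ appears through the life span of a Riccati equation.

\begin{theorem}\label{comparison}
Let {\rm(H1)} hold and let $f$ be as in Section 4. Let $w,v\in\mathscr C$ be a viscosity subsolution and a viscosity supersolution of the equation in \eqref{RG}, with $w\le\cH^f\le v$ at $\tau=0$. Then $w\le v$. In particular, \eqref{defH} is the only viscosity solution of \eqref{RG} in $\mathscr C$.
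\end{theorem}

\begin{proof}
\emph{Step 1. The auxiliary function.} Choose $\eta>0$ and $c_0>L^2/2$ with $2(1+\eta)c_0\tau_1<1$. The solution of
$$c'=2(1+\eta)c^2,\qquad c(0)=c_0,$$
is bounded on $[0,\tau_1]$. For $A,B\in\Sym^n$ and $N\ge1$, let
$$\mathbf J=\begin{pmatrix}I&-I\\-I&I\end{pmatrix},\qquad
E=E(A,B,N)=\left[\begin{pmatrix}A&0\\0&-B\end{pmatrix}-N\mathbf J\right]^+,$$
where $+$ denotes the positive part of a symmetric matrix. Then
\begin{equation}\label{AB}
A\le(N+|E|)I,\qquad B\ge-(N+|E|)I,\qquad A-B\le2|E|I.
\end{equation}
Also, $A:a(x,u)-B:a(y,u)\le N|\si(x,u)-\si(y,u)|^2+K|E|$ for every $u$. Consequently,
\begin{equation}\label{init}
\begin{aligned}
w(0,x,A)-v(0,y,B)&\le K|x-y|+\tfrac12NL^2|x-y|^2+K|E|\\
&\le Nc_0|x-y|^2+K/N+K|E|.
\end{aligned}
\end{equation}

Suppose that $w\le v$ fails. By continuity there are $(\tau_*,x_*,\G_*)$ and $\eta_*,\kappa>0$ with
$$w(\tau_*,x_*,\G_*)-v(\tau_*,x_*,\G_*+\eta_*I)=3\kappa.$$
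For all large $N_0$ we have $E(\G_*,\G_*+\eta_*I,N_0)=0$. Let $\theta,\Lambda\ge1$ and $\alpha,\beta\in(0,1]$. Write $\omega(x)=(1+|x|^2)^{1/2}$ and
$$\psi=Nc(\tau)|x-y|^2+\theta|E|^2+\alpha\Big(e^{\Lambda\tau}N^2+\tr(B-A)+\frac1{\tau_1-\tau}\Big)+\beta\big(\omega(x)+\omega(y)\big).$$
We maximize $\Phi=w(\tau,x,A)-v(\tau,y,B)-\psi$ over all $(\tau,x,y,A,B,N)$ with $N\ge N_0$.

By \eqref{AB} and monotonicity, $w(\tau,x,A)-v(\tau,y,B)\le K(1+N+|E|)$. Also $\tr(B-A)\ge|A|+|B|-K(N+|E|)$. Hence the maximum is attained.

The parameters are chosen in the following order. By \eqref{AB} and \eqref{init}, at $\tau=0$ we have $\Phi\le K/N_0+K/\theta$, with $K$ independent of all the parameters. Fix $N_0$ and $\theta$ so that this is at most $\kappa$. The constant $\Lambda$ will depend only on $n,\eta,c,\theta$. Then fix $\alpha$ so small that $\max\Phi\ge2\kappa$ for all small $\beta$. At a maximum point we then have $\tau>0$, and $N$ and $|E|$ are bounded uniformly in $\beta$.

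\medskip
\emph{Step 2. The viscosity inequalities.} At the maximum point, let $\Pi=2\theta E\ge0$, with diagonal blocks $\Pi_1,\Pi_2$. Then $D_A\psi=\Pi_1-\alpha I$ and $-D_B\psi=\Pi_2-\alpha I$. Since $N$ may be increased, $\partial_N\psi\ge0$. That is,
\begin{equation}\label{dN}
\Pi:\mathbf J\le c|x-y|^2+2\alpha e^{\Lambda\tau}N.
\end{equation}
Now freeze $N$. The function $\theta|E|^2$ of $(A,B)$ has a $2\theta$-Lipschitz gradient. We replace it by the quadratic polynomial with Hessian $2\theta I$ that touches it from above at the maximum point.

Apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL} in the variables $(x,A)$ and $(y,B)$, with parameter $\nu=\eta/(4Nc)$. If $\mathbf A$ is the spatial Hessian of $\psi$, this theorem provides limiting semijets of $w$ and $-v$ whose Hessians form a block diagonal matrix between $-(\nu^{-1}+|\mathbf A|)I$ and $\mathbf A+\nu\mathbf A^2$. The matrix $\mathbf A$ has no entries coupling $(x,y)$ with $(A,B)$, and its $(x,y)$-block is $2Nc\mathbf J+O(\beta)$. Let $P_1,P_2$ be the $x$-block and the $y$-block of the resulting Hessians of $w$ and $v$. Since $\mathbf J^2=2\mathbf J$,
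$$\begin{pmatrix}P_1&0\\0&-P_2\end{pmatrix}\le2(1+\eta)Nc\,\mathbf J+K_1\beta I,\qquad|\tr P_1|+|\tr P_2|\le K_1N,$$
where $K_1$ depends only on $n,\eta,c,\theta$. Subtracting the two viscosity inequalities and using \eqref{dN}, we get
\begin{align*}
\partial_\tau\psi&\le(\Pi_1-\alpha I):P_1-(\Pi_2-\alpha I):P_2\\
&\le2(1+\eta)Nc\big(c|x-y|^2+2\alpha e^{\Lambda\tau}N\big)+K_1\beta\tr\Pi+K_1\alpha N.
\end{align*}
On the other hand,
$$\partial_\tau\psi=2(1+\eta)Nc^2|x-y|^2+\alpha\Lambda e^{\Lambda\tau}N^2+\alpha(\tau_1-\tau)^{-2}.$$
With $\Lambda=1+4(1+\eta)c(\tau_1)+K_1$, we obtain $\alpha\tau_1^{-2}\le K_1\beta\tr\Pi$. This is impossible for small $\beta$, since $\Pi$ stays bounded.
\end{proof}

\section{The Limit Problem and Related Results}

\subsection{Convergence of the optimal values}

We can now state the main result of the paper.

\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold. Let $\cH^f$ be the unique viscosity solution of \eqref{RG} in $\mathscr C$, and define $\mathbb H$ by \eqref{eff}. Then \eqref{layer} on $[0,1]\times\R^n$ and \eqref{HJB} on $[0,T]\times\R^n$ have unique bounded continuous viscosity solutions $\hat h$ and $V$, and
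$$\lim_{\e\to0}V^{k_\e}(x_0)=V(0,x_0)\qquad\text{locally uniformly in }x_0.$$
\end{theorem}

\begin{proof}
Write $k=k_\e$, with $\e$ small.

\medskip
\emph{Step 1. A system that restarts on a grid.} Let $t_i=T-T(1-\e)^i$ for $0\le i\le i_*$, and $t_{i_*+1}=T$. Here $i_*$ is so large that $T-t_{i_*}+\int_0^{T-t_{i_*}}k^2\le\e$. Put
$$\ell_i=t_{i+1}-t_i,\qquad\kappa_i=k(T-t_i),\qquad s_i=t_i+\int_{T-t_i}^Tk^2.$$
By (H2), $k(T-t)=\kappa_i(1+O(\e))$ on $[t_i,t_{i+1}]$ when $i<i_*$. Thus
\begin{equation}\label{mesh}
s_{i+1}-s_i=\ell_i(1+\kappa_i^2)(1+O(\e)),\qquad i<i_*.
\end{equation}
All steps $s_{i+1}-s_i$ are at most $K\e$, and $s_{i_*+1}\to T+1$.

Following \cite{VZ,WY}, we freeze the first time variable in \eqref{state} and set
\begin{equation}\label{Y}
Y(t)=x_0+\int_0^tb(X,u)ds+\int_0^t\big[\si_0(X,u)+k(T-s)\si(X,u)\big]dW(s).
\end{equation}
Then $Y(T)=X(T)$. For $t\in[t_i,t_{i+1})$,
\begin{equation}\label{restart}
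X(t)=Y(t_i)+\int_{t_i}^tk(t-s)\si(X,u)dW(s)+R(t),
\end{equation}
where
$$R(t)=\int_{t_i}^t\big(b\,ds+\si_0\,dW(s)\big)+\int_0^{t_i}\big[k(t-s)-k(T-s)\big]\si\,dW(s).$$
By \eqref{kest}, $\E|R(t)|^2\le K\e(1+\log\frac{T-t_i}{t-t_i})$. Its average over $[t_i,t_{i+1})$ is at most $\e':=K\e\log(1/\e)$.

Let $(\hat X,\hat Y)$ solve \eqref{Y}--\eqref{restart} with $R=0$ and the same control. Put $e_i=\|Y(t_i)-\hat Y(t_i)\|$. Since $L^2\tau_1<1$, the contraction estimate in the proof of Theorem \ref{occupation} gives
$$\frac1{\ell_i}\int_{t_i}^{t_{i+1}}\E|X(t)-\hat X(t)|^2dt\le K(e_i^2+\e').$$
Insert this into \eqref{Y}, using \eqref{mesh} on the first $i_*$ intervals and the boundedness of the coefficients on the last one. We get
$$e_i^2\le K\e+K\sum_{j<i}(s_{j+1}-s_j)(e_j^2+\e').$$
By Gronwall's inequality, $\max_ie_i^2\le K\e'$. Hence the cost $\E[h(\hat Y(T))+\int_0^Tg(\hat X,u)dt]$ differs from \eqref{cost} by at most $K\sqrt{\e'}$, uniformly in the control and in $x_0$.

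\medskip
\emph{Step 2. Dynamic programming.} Let $\hat V_i(y)$ be the optimal value of the restarted system on $[t_i,T]$ with $\hat Y(t_i)=y$. It is bounded. The estimates of Step 1, applied to two initial states, show that its costs are Lipschitz in $y$, uniformly in $\e$, $i$ and the control. After $t_{i+1}$ the system depends on the past only through $\hat Y(t_{i+1})$. The usual conditioning and concatenation argument therefore gives
\begin{equation}\label{DPP}
\hat V_i(y)=\inf_{u(\cdot)}\E\Big[\int_{t_i}^{t_{i+1}}g(\hat X,u)dt+\hat V_{i+1}(\hat Y(t_{i+1}))\Big],\qquad\hat V_{i_*+1}=h.
\end{equation}
The same identity over several steps yields $|\hat V_i(y)-\hat V_j(y)|\le K|s_i-s_j|^{1/2}$. So, along a subsequence of any sequence $\e\to0$, the grid functions $(s_i,y)\mapsto\hat V_i(y)$ converge locally uniformly to a bounded uniformly continuous function $\bar V$ on $[0,T+1]\times\R^n$. Moreover, $\bar V(T+1,\cdot)=h$.

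\medskip
\emph{Step 3. Identification of the limit.} Let $\varphi(s,y)$ be smooth with bounded derivatives, and let $i<i_*$. By It\^o's formula and \eqref{mesh}, uniformly in the control,
\begin{equation}\label{consist}
\begin{aligned}
&\frac1{s_{i+1}-s_i}\E\Big[\int_{t_i}^{t_{i+1}}g(\hat X,u)dt+\varphi(s_{i+1},\hat Y(t_{i+1}))-\varphi(s_i,y)\Big]\\
&\qquad=\partial_s\varphi(s_i,y)+\frac1{\ell_i}\E\int_{t_i}^{t_{i+1}}f_i(\hat X,u)dt+o(1).
\end{aligned}
\end{equation}
Here, with $p=D_y\varphi(s_i,y)$ and $P=D_y^2\varphi(s_i,y)$,
$$f_i=\frac{g+p^\top b+\frac12P:(\si_0+\kappa_i\si)(\si_0+\kappa_i\si)^\top}{1+\kappa_i^2}.$$
After Brownian scaling, $\hat X$ on $[t_i,t_{i+1})$ solves \eqref{cell} from $y$ with the kernel $\sqrt{\ell_i}\,k(\ell_i\,\cdot)$. This kernel has energy $\tau^i=\int_0^{\ell_i}k^2$. By \eqref{cellvalue}, the infimum over controls of the term containing $f_i$ is
\begin{equation}\label{minfi}
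\min_{\mu\in\sM(\tau^i,y)}\int f_i\,d\mu+o(1).
\end{equation}
Now let $i$ and $y$ depend on $\e$, with $s_i\to s$ and $y$ convergent. Recall that $\ell_i=\e(T-t_i)$.

Suppose $s<T$. Then $T-t_i$ stays away from $0$. By (H2) and \eqref{kest}, $\kappa_i\to0$ and $\tau^i\to1$. By Proposition \ref{Mlip}, the quantity \eqref{minfi} converges to $\mathbb H(y,p,P)$.

Suppose $T<s<T+1$. Then $\int_{T-t_i}^Tk^2\ge s_i-T$ stays away from $0$, and \eqref{kest} forces $t_i\to T$. Hence $\int_{T-t_i}^Tk^2\to s-T$ and $\tau^i\to T+1-s$. Since $k$ is nonincreasing, for each fixed $r\in(0,T)$ we have
$$r\kappa_i^2\ge\int_{T-t_i}^rk^2\longrightarrow s-T.$$
So $\kappa_i\to\infty$, and \eqref{minfi} converges to $\cH^0(T+1-s,y,P)$.

Thus the monotone scheme \eqref{DPP} is consistent in both regions. As in Barles--Souganidis \cite{BS}, apply \eqref{DPP} and \eqref{consist} at extremum points of $\hat V_i(y)-\varphi(s_i,y)$ that converge to a strict extremum point of $\bar V-\varphi$. We find that $\hat h(\tau,y)=\bar V(T+1-\tau,y)$ is a viscosity solution of \eqref{layer}, and that the restriction of $\bar V$ to $[0,T]\times\R^n$ is a viscosity solution of \eqref{HJB}.

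\medskip
\emph{Step 4. Uniqueness.} Both Hamiltonians are continuous, nondecreasing in $P$, and uniformly Lipschitz in $(p,P)$. Suppose that $\operatorname{diag}(P_1,-P_2)\le3N\mathbf J$. Couple an optimal measure at $y$ with a measure at $x$ as in Proposition \ref{Mlip}. Since the coupling keeps the action,
$$\mathbb H(x,N(x-y),P_1)-\mathbb H(y,N(x-y),P_2)\le K\big(|x-y|+N|x-y|^2\big).$$
The same bound holds for $\cH^0(\tau,x,P_1)-\cH^0(\tau,y,P_2)$. This is the structure condition (3.14) of \cite{CIL}. The comparison principle for bounded solutions follows from \cite[Theorem 8.2]{CIL}, with the usual penalty $\beta\omega(x)$ at infinity. So $\hat h$ and $V$ are unique, and the whole family converges.
\end{proof}

\subsection{A maximum principle in the scale variable}

When the solution of \eqref{RG} is regular, the limit problem has a minimum condition that is both necessary and sufficient. This regularity is an additional assumption, and it is used nowhere else in the paper.

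\begin{proposition}\label{MP}
Let {\rm(H1)} hold and let $f$ be as in Section 4. Suppose that, for $0<\tau\le1$, the function $\cH=\cH^f$ has continuous derivatives $\partial_\tau\cH$, $D_\G\cH$, $D_x\cH$ and $D_x^2\cH$. Suppose also that $|D_x\cH|+|D_x^2\cH|\le K(1+|\G|)$, and that $D_x^2\cH$ is locally Lipschitz in $\G$. For a scale solution $(\Xi,u)$ of length $1$ from $x$, define
$$\G(q)=\int_0^qD_x^2\cH(1-r,\Xi(r),\G(r))dr.$$
Then $(\Xi,u)$ minimizes $\E f(\Xi(1),u)$ if and only if, almost surely, $u$ minimizes
$$v\mapsto f(\Xi(1),v)+\tfrac12\G(1):a(\Xi(1),v),\qquad v\in U.$$
\end{proposition}

\begin{proof}
The process $\G(\cdot)$ is bounded and adapted. Let $\rho(q)=\E[a(\Xi(1),u)|\cG_q]$. It\^o's formula and \eqref{RG} give
$$\E\,\cH(0,\Xi(1),\G(1))-\cH(1,x,0)=\frac12\E\int_0^1\rho(q):\G'(q)dq=\frac12\E\big[\G(1):a(\Xi(1),u)\big].$$
Hence $\E f(\Xi(1),u)-\cH(1,x,0)$ is the expectation of the nonnegative variable
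$$f(\Xi(1),u)+\tfrac12\G(1):a(\Xi(1),u)-\cH(0,\Xi(1),\G(1)).\qedhere$$
\end{proof}

Formally, $\G(1)$ corresponds to the term $\E_t\int_t^Tk(\theta-t)^2P_3(\theta)d\theta$ in the maximum condition of \cite{WY}. Here it is computed from a forward ordinary differential equation.

\subsection{An example with two volatilities}

Let $n=d=1$, $T=1$, $x_0=0$, $b=\si_0=0$, $U=\{-1,1\}$ and $\si(x,u)=\sqrt{1+\eta u}$, where $0<\eta<1$. Take the kernel \eqref{frac} and the cost $x^3$. All moments are uniformly bounded, so Theorem \ref{occupation} applies to this cost as well. Put $c=\sqrt{2/\pi}$.

For a scale solution, $d\Xi=(1+\eta\E[u|\cG_q])^{1/2}dB$ with a Brownian motion $B$, and $\|\Xi(q)-B(q)\|\le\eta$. Conversely, every $U$-valued functional $u$ of $B$ defines a scale solution in this way. By It\^o's formula,
$$\E\,\Xi(1)^3=3\eta\,\E\Big[u\int_0^1\Xi(q)dq\Big]=3\eta\,\E\Big[u\int_0^1B(q)dq\Big]+O(\eta^2).$$
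Since $\int_0^1B$ has variance $1/3$,
$$\lim_{H\to0}\ \inf_{u(\cdot)}\E\int_0^1X(t)^3dt=-\sqrt3\,c\,\eta+O(\eta^2).$$

Compare this with two other quantities. First, suppose that $u$ is a fixed, almost everywhere continuous function of the final state $\Xi(1)$. Since $\E[\int_0^1B\,|\,B(1)]=B(1)/2$, the cost is at least $-\frac32c\eta+o(\eta)$. Second, for the terminal cost $\E X(1)^3$, a deterministic time change turns $X(1)$ into the endpoint of a martingale whose variance rate is chosen freely in $\{1\pm\eta\}$. The optimal value is then
$$-3\eta\int_0^1\E|B(q)|dq+O(\eta^2)=-2c\,\eta+O(\eta^2).$$
For this $\si$, equation \eqref{layer} is Peng's $G$-heat equation \cite{Peng19}.

The three constants satisfy $\frac32<\sqrt3<2$. So, for small $\eta$, knowledge of the past retains a positive value in the limit, and the running cost is not governed by the $G$-normal distribution.

\section{A Proof of Proposition \ref{transfer}}

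We may assume $\tau>0$. Both assertions rest on one decomposition of a Volterra integral along a tree of time intervals. Let $\{\cF_t\}$ be the given filtration in part (i), and the filtration of $W$ in part (ii).

\medskip
\emph{Step 1. The tree.} Put
$$m=\lceil\e^{-2/3}\rceil,\qquad\D=\tau/m,\qquad q_j=j\D,\qquad\eta=m^{-4/3},\qquad e(\ell)=\int_0^\ell k^2.$$
For $0\le j\le m$, let $\ell_j$ be the largest number $2^{-i}\le1$, with $i$ an integer, such that $e(\ell_j)\le\tau-q_j+\e$. Then $\ell_0=1$. Since $e(2\ell)-e(\ell)\le\e$,
\begin{equation}\label{levels}
\tau-q_j\le e(\ell_j)\le\tau-q_j+\e.
\end{equation}
The \emph{cells} of level $j$ are the dyadic intervals $c=[c^-,c^+)\subset[0,1)$ of length $\ell_j$. Cells of different levels are regarded as different, even if they coincide as sets. They form a finite tree, whose leaves are the cells of level $m$. Let $c_j$ be the cell of level $j$ that contains $\bt$.

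Attach to each cell $c$ a \emph{mark} $(N_c,\upsilon_c)$, consisting of a standard normal vector and a uniform variable. All these variables are independent, and independent of $\cF_1$ and $\bt$. Let $\cF^*_t$ be generated by $\cF_t$ and the marks of the cells with $c^-\le t$. Let $\cF(c)$ be generated by $\cF_{c^-}$, the marks of the cells that start strictly before $c^-$, and the marks of $c$ and its ancestors. Then
$$\cF_s^*\subset\cF(c)\subset\cF^*_{c^-},\qquad s<c^-.$$
Also, $\cF(c)\subset\cF(c')$ if $c'$ is a child or a later sibling of $c$.

\medskip
\emph{Step 2. A Gaussian decomposition.} Let $S(\cdot)$ be $\{\cF_t^*\}$-progressively measurable with $|S|\le M$. Put
$$\bar a(c)=\frac1{c^+-c^-}\int_cS(s)S(s)^\top ds,\qquad\rho(c)=\E[\bar a(c)|\cF(c)].$$
For a child $c'$ of $c$, let
$$I(c')=\int_{c^-}^{c'^-}k(c'^+-s)S(s)dW(s),$$
and let $Q(c')$ be its bracket. Let $\gamma(c')$ be the vector given by Lemma \ref{gauss} for this integral, with $R=\D\rho(c)$, the normal vector $N_{c'}$ and the above $\eta$. It is $\cF(c')$-measurable, standard normal, and independent of $\cF(c)$. We claim that
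\begin{equation}\label{decomp}
\E\Big|X^S(\bt)-x-\sum_{j=0}^{m-1}(\D\rho(c_j))^{1/2}\gamma(c_{j+1})\Big|^2\le K\e^{2/9}.
\end{equation}

Split the integral defining $X^S(\bt)$ at the points $c_j^-$. On $[c_j^-,c_{j+1}^-]$ use \eqref{kest} with $\alpha=\bt-c_{j+1}^-$ and $\beta=\ell_{j+1}$; the ratio $\alpha/\beta$ is uniform on $[0,1)$. On $[c_m^-,\bt]$ use $e(\ell_m)\le\e$. It\^o's isometry gives
\begin{equation}\label{split}
\E\Big|X^S(\bt)-x-\sum_{j=0}^{m-1}I(c_{j+1})\Big|^2\le K\e m\le K\e^{1/3}.
\end{equation}

Next we estimate the brackets. Let $\mathscr G_j$ be generated by the events $\{c_j=c\}\cap F$, where $c$ has level $j$ and $F\in\cF(c)$. Then $\rho(c_j)=\E[S(\bt)S(\bt)^\top|\mathscr G_j]$ is a bounded martingale in $j$. Hence
\begin{equation}\label{dj}
d_j:=\|\rho(c_{j+1})-\rho(c_j)\|\qquad\text{satisfies}\qquad\sum_{j<m}d_j^2\le K.
\end{equation}
This is the only information about the oscillations of $S(\cdot)$ that we use.

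Fix a cell $c$ of level $j$, with children $c^0,\dots,c^{\nu-1}$ in increasing order. Put $\ell=\ell_{j+1}$ and $w_p=\int_{p\ell}^{(p+1)\ell}k^2\le\e/p$ for $1\le p<\nu$. By \eqref{class}, the oscillation of $k^2$ on $[p\ell,(p+1)\ell]$ is at most $2\e/(p^2\ell)$. Therefore, up to an error bounded by $K\e$, the matrix $Q(c^i)-\D\rho(c)$ equals
$$\sum_{r<i}w_{i-r}\big[\bar a(c^r)-\rho(c^r)\big]+\sum_{r<i}w_{i-r}\big[\rho(c^r)-\rho(c)\big]+\Big(\sum_{p=1}^iw_p-\D\Big)\rho(c).$$
We bound the three terms in mean square, averaging over $i$ and $c$.

The first term is a sum of bounded martingale differences. It contributes at most $K\sum_pw_p^2\le K\e^2$. For the second, \eqref{levels} gives $\sum_pw_p\le\D+\e\le K/m$. By Young's inequality for convolutions, it contributes at most $Km^{-2}d_j^2$. By \eqref{levels} and \eqref{kest}, the third term is bounded by $K\e(1+\log\frac\nu{i+1})$. It contributes at most $K\e^2$. Thus
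$$\E|Q(c_{j+1})-\D\rho(c_j)|^2\le K(m^{-2}d_j^2+\e^2).$$

The traces of $Q(c')$ and $\D\rho(c)$ are at most $K/m$, and $m\e^2\le8m^{-2}$. Lemma \ref{gauss} and \eqref{dj} now yield
\begin{equation}\label{sum}
\sum_{j<m}\E\big|I(c_{j+1})-(\D\rho(c_j))^{1/2}\gamma(c_{j+1})\big|^2\le K\big(m\eta+m^{-3}\eta^{-2}\big)\le Km^{-1/3}\le K\e^{2/9}.
\end{equation}
The differences in \eqref{sum} are martingale differences for $\{\mathscr G_j\}$, so they are orthogonal. Together with \eqref{split}, this proves \eqref{decomp}.

\medskip
\emph{Step 3. From a Volterra integral to a scale pair.} The vector $\gamma(c_{j+1})$ is $\mathscr G_{j+1}$-measurable, standard normal, and independent of $\mathscr G_j$. Using independent Brownian bridges, construct a Brownian motion $B$ on $[0,\tau]$ with
$$B(q_{j+1})-B(q_j)=\sqrt\D\,\gamma(c_{j+1}).$$
For $q_j\le q<q_{j+1}$, and for $q=q_j=\tau$, let $\cG_q=\mathscr G_j\vee\si(B(r):r\le q)$. Then $B$ is a $\{\cG_q\}$-Brownian motion. Put
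$$\tilde\rho(q)=\E[S(\bt)S(\bt)^\top|\cG_q],\qquad\Xi(q)=x+\int_0^q\tilde\rho(r)^{1/2}dB(r).$$
Then $(\Xi,S(\bt))$ is a scale pair, and $\tilde\rho(q_j)=\rho(c_j)$. The matrix square root is $\frac12$-H\"older continuous and $\tilde\rho$ is a martingale. Hence
$$\E\Big|\Xi(\tau)-x-\sum_{j<m}(\D\rho(c_j))^{1/2}\gamma(c_{j+1})\Big|^2\le K\D\sum_{j<m}d_j\le Km^{-1/2}.$$
With \eqref{decomp}, this proves (i).

\medskip
\emph{Step 4. A recursion that generates a given scale pair.} Let $(\Xi,S,u)$ be as in (ii), and use the natural filtration of $\Xi$. Put
$$Z_j=\Xi(\cdot\wedge q_j)\quad(j<m),\qquad Z_m=(\Xi,S,u),\qquad r_j(Z_j)=\E[SS^\top|Z_j].$$
The bracket of $\Xi$ over $[q_j,q_{j+1}]$ differs from $\D r_j(Z_j)$ in $L^2$ by at most $\D\|r_{j+1}(Z_{j+1})-r_j(Z_j)\|$. The squares of the last norms have a bounded sum. As in \eqref{sum}, Lemma \ref{gauss} gives standard normal vectors $\gamma_j$, independent of $Z_j$, such that
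\begin{equation}\label{Dj}
D_j=\Xi(q_{j+1})-\Xi(q_j)-(\D r_j(Z_j))^{1/2}\gamma_j
\end{equation}
satisfies $\E[D_j|Z_j]=0$ and $\sum_j\E|D_j|^2\le K\e^{2/9}$.

Every probability kernel into a Polish space can be realized by a measurable function of an independent uniform variable \cite[Lemma 3.22]{Kal}. So there are measurable maps $F_j$ such that $(Z_j,\gamma_j,F_j(Z_j,\gamma_j,\upsilon))$ has the law of $(Z_j,\gamma_j,Z_{j+1})$, where $\upsilon$ is uniform and independent of $(Z_j,\gamma_j)$.

\medskip
\emph{Step 5. Running the recursion on the tree.} Visit the cells in the order of their left endpoints, ancestors first. Give the root the label $Z(c)\equiv x$. When a child $c'$ of a cell $c$ of level $j$ is reached, $S(\cdot)$ has already been defined on $[0,c'^-)$, and so has $I(c')$. Obtain $\gamma(c')$ from Lemma \ref{gauss} with $R=\D r_j(Z(c))$ and the vector $N_{c'}$, and set
$$Z(c')=F_j\big(Z(c),\gamma(c'),\upsilon_{c'}\big).$$
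The label of a leaf consists of a path, a matrix and an action. For $t$ in that leaf, let $(\xi(t),S(t),u(t))$ be the endpoint of the path, the matrix and the action. This defines an $\{\cF_t^*\}$-adapted, piecewise constant process.

By Lemma \ref{gauss}, $\gamma(c')$ is exactly standard normal and independent of $\cF(c)$, whatever the bracket $Q(c')$ may be. Hence, along each branch, the labels form a Markov chain in the $\si$-fields $\cF(c)$, with the same transitions as $Z_0,\dots,Z_m$. This has two consequences. First, $(\xi(t),S(t),u(t))$ has the law of $(\Xi(\tau),S,u)$ for every $t$. Second,
$$\E[S(t)S(t)^\top|\cF(c)]=r_j(Z(c)),\qquad t\in c,\quad c\text{ of level }j.$$
Thus $\rho(c)=r_j(Z(c))$. The vectors $\gamma(c')$ just constructed are therefore those of Step 2, and \eqref{decomp} applies to them.

Finally, $\xi(\bt)-x-\sum_j(\D\rho(c_j))^{1/2}\gamma(c_{j+1})$ is a sum of $m$ martingale differences, the $j$-th of which has the law of $D_j$ in \eqref{Dj}. Its second moment is at most $K\e^{2/9}$. Together with \eqref{decomp}, this proves (ii).\qed

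\section{Concluding Remarks}

Under (H1)--(H2), we have reduced the limit of Problem (C) to the finite-dimensional equations \eqref{RG}, \eqref{layer} and \eqref{HJB}. The reduction rests on the fact that, in the limit, the variance rate is a martingale across scales and is subject to no other constraint.

The condition $L<1$ is void when $\si$ depends only on the control. In general it is the natural threshold for second moments. For the scalar linear coefficient $\si(x)=Lx$ in \eqref{cell}, with the kernel \eqref{frac} and $t>0$,
$$\E X(t)^2=x^2\sum_{j\ge0}L^{2j}\frac{\Gamma(1+2H)^j\,t^{2Hj}}{\Gamma(1+2Hj)},$$
where $\Gamma(\cdot)$ is Euler's function. For $x\ne0$ and $L\ge1$, this tends to infinity as $H\to0$. That coefficient is unbounded, and we do not know whether $L<1$ can be dropped for bounded, uniformly elliptic $\si$.

We do not expect the exponent $1/9$ in Theorem \ref{occupation} to be optimal, and no rate is proved in Theorem \ref{main}. The regularity assumed in Proposition \ref{MP}, and the case in which $b$ and $\si_0$ carry their own memory kernels, are left open.

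\end{document}
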